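# THE PATIENCE NEEDED TO PREFER THE MORE UNCERTAIN ARM

Claude

*Autonomous unpublished manuscript*

For the usual conjugate priors, an arm whose mean reward is no smaller and more uncertain than another's has the larger dynamic allocation index. We determine how much of this survives for arbitrary priors. Write $H=1/(1-a)$ for the horizon associated with a discount factor $a$, and suppose that the second prior exceeds the first in the increasing convex order. How large must $H'$ be to guarantee that the second index, at horizon $H'$, is at least the first, at horizon $H$? For Bernoulli arms $H'=H^2$ always suffices, and the least sufficient value is asymptotic to $2H^2/27$ as $H\to\infty$. For exponential arms it is asymptotic to $8H^2/27$, and for normal arms of known variance to an explicit multiple of $H^2$. The growth remains quadratic when the prior means are equal, so that learning components are being compared. The asymptotic constant is also found for every natural one-parameter exponential family, provided the first index is confined to a compact subset of the open interval of means.

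*Key words and phrases.* Dynamic allocation index, Gittins index, learning component, convex order, fluctuation theory.

## 1. Introduction

In a multiarmed bandit with geometric discounting it is optimal to pull an arm of greatest dynamic allocation index [Gittins and Jones (1974)]. Gittins and Wang (1992) called the excess of the index over the expected immediate reward its *learning component*, and proposed that this should increase with the uncertainty about the arm. They proved it for Bernoulli arms with beta priors and normal arms with normal priors. For such arms, raising the prior mean or lowering the prior sample size raises the index.

Yao (2006) sharpened the normal case. Yu (2011, 2017) extended the comparison to conjugate priors for general exponential families. Yu (2011) also treated priors ordered by relative log-concavity, for Bernoulli arms, and for normal arms when one of the priors is normal. Herschkorn (1997) conjectured that for Bernoulli arms the convex order is enough, and Yu (2011, Section 6) records this as open. The difficulty is that the convex order is not preserved by Bayesian updating. The same defect of the usual stochastic order is well known [see Berry and Fristedt (1985)].

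The index also increases with the discount factor. Any failure of the comparison can therefore be measured by the extra patience needed to repair it. We show that the horizon has to be squared, up to a constant factor, and we find the factor. We know of no earlier upper or lower bound for this quantity.

Given $\theta$, let the rewards $X_1,X_2,\dots$ be independent with law $P_\theta$, where $\{P_\theta\}$ is a nondegenerate natural one-parameter exponential family indexed by its mean. The interior of the natural parameter space corresponds to an open interval $\Theta$ of means, with lower end $\ell\ge-\infty$. Write $\sigma^2(\theta)$ for the variance and $S_t=X_1+\dots+X_t$. A *prior* is a distribution on $\Theta$ with a finite mean.

A *rule* is a stopping time $\tau\ge1$, possibly infinite and possibly randomized. Its *weight function* at horizon $H=1/(1-a)$ is
$$W(\theta)=\sum_{t\ge0}a^tP_\theta(\tau>t),\qquad 1\le W\le H.$$
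The index of a prior $\Pi$ is
$$\nu_H(\Pi)=\sup_\tau\frac{\int\theta W\,d\Pi}{\int W\,d\Pi}.\tag{1}$$
Conditioning on the randomization shows that it does not affect the supremum. Any weight function at horizon $H$ can be reproduced at a larger horizon by independent geometric killing, so $\nu_H$ is nondecreasing in $H$.

Write $\Pi\preceq\Pi'$ if $\int\varphi\,d\Pi\le\int\varphi\,d\Pi'$ for every nondecreasing convex $\varphi$. The beta and normal priors compared by Gittins and Wang are ordered in this way. If the means are also equal, the inequality holds for every convex $\varphi$, and $\Pi'$ is a mean-preserving spread of $\Pi$. Define
$$\Psi(H)=\inf\{H'\ge H:\ \nu_H(\Pi)\le\nu_{H'}(\Pi')\text{ whenever }\Pi\preceq\Pi'\}.\tag{2}$$
Define $\Psi^=(H)$ in the same way, using only pairs with equal means. For those pairs, (2) compares learning components.

**THEOREM 1.** *As $H\to\infty$:*

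(i) *for Bernoulli rewards, $\Psi(H)/H^2\to2/27$;*

(ii) *for exponential rewards, $\Psi(H)/H^2\to8/27$;*

(iii) *for normal rewards of known variance,*
$$\frac{\Psi(H)}{H^2}\to\frac8{27}\left[\sup_{y>0}\frac1y\exp\Big\{-2\sum_{t\ge1}\frac{\Phi(-y\sqrt t/2)}t\Big\}\right]^2,$$
*where $\Phi$ is the standard normal distribution function.*

*In each case $\Psi^=(H)/H^2$ also has a finite positive limit, identified in Section 3. In the normal case the two limits are equal.*

The square has a simple explanation. Suppose an arm is either good or bad. If the bad value lies far below the good one, it is detected quickly, and the loss is of order $1/H$ per unit of discounted time. If it lies only about $1/\sqrt{H'}$ below, detection takes a fixed fraction of the horizon $H'$, and the loss is of order $1/\sqrt{H'}$. A spread can move mass from the first position to the second. Most of our work goes into showing that no pair of priors is asymptotically worse than this.

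Section 2 gives a bound for Bernoulli arms which holds for every $H$. Section 3 proves a theorem for general exponential families and deduces Theorem 1. Both sections use the following two lemmas.

Let $\Delta_t(\theta,\theta')$ be the total variation distance, with values in $[0,1]$, between the laws of $t$ observations under $\theta$ and $\theta'$. Put
$$K_H(\theta,\theta')=\sup_\tau W(\theta')/W(\theta).$$
We use Sparre Andersen's identity [Feller (1971), Section XII.7]: for any random walk $Z_t$ started at $0$, and $\tau=\inf\{t\ge1:Z_t\le0\}$,
$$\sum_{t\ge0}a^tP(\tau>t)=\exp\Big\{\sum_{t\ge1}\frac{a^t}tP(Z_t>0)\Big\}.\tag{3}$$
The first lemma combines (3) with the classical optimality of likelihood ratio rules for two hypotheses. It is a discounted form of the calculation behind the $L$-numbers of Lorden (1977).

**LEMMA 1.** *For $\theta\ne\theta'$,*
$$K_H(\theta,\theta')=\exp\Big\{\sum_{t\ge1}\frac{a^t}t\Delta_t(\theta,\theta')\Big\}\le1+(H-1)\Delta_1(\theta,\theta').\tag{4}$$
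*In particular $K_H$ is symmetric. If $\theta<\theta'$, the supremum is attained by the rule*
$$\tau_c=\inf\{t\ge1:S_t\le ct\}$$
*for some $c\in(\theta,\theta')$.*

PROOF. Let $L_t$ be the likelihood ratio of $\theta'$ to $\theta$ after $t$ observations, and let $K=K_H(\theta,\theta')$. For $y>0$ put
$$Q(y)=\sup_\tau\{yW(\theta')-KW(\theta)\}=\sup_\tau E_\theta\sum_{t<\tau}a^t(yL_t-K).$$
The function $Q$ is nondecreasing, $Q(1)=0$ and $Q(y)\le Hy$. The optimality equation is therefore
$$Q(y)=y-K+aE_\theta[Q(yL_1)^+]=y-K+aE_\theta[Q(yL_1);\,yL_1>1].$$
Iterate this from $y=1$. The remainder after $n$ steps lies between $0$ and $Ha^n$. Hence the rule $\inf\{t\ge1:L_t\le1\}$ satisfies $W(\theta')=KW(\theta)$.

Apply (3) to $\log L_t$ under both laws. Since $P_{\theta'}(L_t>1)-P_\theta(L_t>1)=\Delta_t$, this gives the equality in (4). The inequality follows from $\Delta_t\le1-(1-\Delta_1)^t$. Finally, for $\theta<\theta'$ we have $\{L_t>1\}=\{S_t>ct\}$, where $c$ is the slope of the chord of the cumulant function between the two natural parameters. ∎

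For $\lambda\in\Theta$, an *$H$-profile at $\lambda$* is a function $\rho=W/W(\lambda)$, where $W$ is a weight function at horizon $H$. The $H$-profiles at $\lambda$ form a convex set. Indeed, choosing the $i$th of several rules with probability proportional to $\eta_i/W_i(\lambda)$ gives the profile $\sum\eta_i\rho_i$ when $\sum\eta_i=1$.

Say that $H'$ *covers* $H$ at $\lambda$ if, for every $H$-profile $\rho$ at $\lambda$, there are an $H'$-profile $\rho'$ at $\lambda$ and a nondecreasing convex function $\varphi$ such that
$$(\theta-\lambda)\rho(\theta)\le\varphi(\theta)\le(\theta-\lambda)\rho'(\theta),\qquad\theta\in\Theta.\tag{5}$$
If $\varphi$ is required only to be convex, say that $H'$ covers $H$ at $\lambda$ *for equal means*.

**LEMMA 2.** *Suppose that $\Pi\preceq\Pi'$ and that $H'$ covers $H$ at $\lambda=\nu_H(\Pi)$. Then $\nu_{H'}(\Pi')\ge\nu_H(\Pi)$. If the two means are equal, covering for equal means suffices.*

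PROOF. Every $H$-profile lies between $1/H$ and $H$. Thus, by (1), $\nu_H(\Pi)\ge\lambda$ if and only if $\sup_\rho\int(\theta-\lambda)\rho\,d\Pi\ge0$, and similarly for $H'$ and $\Pi'$. By (5),
$$\int(\theta-\lambda)\rho\,d\Pi\le\int\varphi\,d\Pi\le\int\varphi\,d\Pi'\le\int(\theta-\lambda)\rho'\,d\Pi'.\qquad∎$$

## 2. Bernoulli reward processes

For Bernoulli arms we may also admit priors with atoms at $0$ and $1$. All the functions that we use in (5) are continuous on $[0,1]$. An index of $0$ or $1$ occurs only for a prior degenerate at that point, and then the comparison is trivial.

The next rule races the arm against a simulated arm with success probability $\lambda$.

**LEMMA 3.** *Let $0<\lambda<1$, $k=H'-1$ and*
$$h'=\frac{k}{\sqrt{1+4k\lambda(1-\lambda)}}.$$
*There is an $H'$-profile $\rho'$ at $\lambda$ such that*
$$\rho'(\theta)\ge1+h'(\theta-\lambda)\quad(\theta\ge\lambda),\qquad\rho'(\theta)\le\frac1{1+h'(\lambda-\theta)}\quad(\theta\le\lambda).$$

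PROOF. We may assume $k>0$. Let $Y_2,Y_3,\dots$ be independent Bernoulli($\lambda$) variables, independent of the arm. Stop at time $1$ if $X_1=0$. Otherwise stop when $\sum_{i=2}^t(X_i-Y_i)$ first equals $-1$.

This walk steps up with probability $u=\theta(1-\lambda)$ and down with probability $d=(1-\theta)\lambda$. Put $a'=1-1/H'$. The generating function $z$ of the passage time to $-1$, evaluated at $a'$, satisfies
$$z=a'\{d+(1-u-d)z+uz^2\}.$$
The weight function of the rule is $W=1+k\theta(1-z)$. With $x=\theta-\lambda=u-d$, eliminating $z$ gives
$$k\theta=(W-1)(1-kx)+(1-\lambda)(W-1)^2,$$
or equivalently
$$kx=(1-\lambda)W+2\lambda-1-\frac{H'\lambda}W.\tag{6}$$
Let $W_0=W(\lambda)$ and $D=(1-\lambda)W_0+H'\lambda/W_0$. The case $x=0$ of (6) shows that
$$D^2=(1-2\lambda)^2+4H'\lambda(1-\lambda)=1+4k\lambda(1-\lambda).$$
Subtracting that case from (6), we obtain
$$kx=(W-W_0)\Big\{1-\lambda+\frac{H'\lambda}{WW_0}\Big\}.$$
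Thus $W-W_0$ has the sign of $x$. For $x\ge0$,
$$kx=\Big(\frac W{W_0}-1\Big)\Big\{(1-\lambda)W_0+\frac{H'\lambda}W\Big\}\le\Big(\frac W{W_0}-1\Big)D,$$
while for $x\le0$,
$$k|x|=\Big(\frac{W_0}W-1\Big)\Big\{(1-\lambda)W+\frac{H'\lambda}{W_0}\Big\}\le\Big(\frac{W_0}W-1\Big)D.\qquad∎$$

**THEOREM 2.** *For Bernoulli rewards, $H'$ covers $H$ at $\lambda$ whenever*
$$\frac{H'-1}{\sqrt{1+4(H'-1)\lambda(1-\lambda)}}\ge H-1.\tag{7}$$
*In particular, $\nu_H(\Pi)\le\nu_{H^2}(\Pi')$ for every $H\ge1$ and all $\Pi\preceq\Pi'$.*

PROOF. Put $h=H-1$ and $x=\theta-\lambda$, and define
$$\varphi(\theta)=\begin{cases}x(1+hx),&x\ge0,\\ x/(1-hx),&x\le0.\end{cases}$$
This function is increasing and convex. Since $\Delta_1(\theta,\lambda)=|x|$, Lemma 1 gives the first inequality of (5) for every $H$-profile. Lemma 3 and (7) give the second. When $H'=H^2$, the left side of (7) is at least $(H^2-1)/H\ge H-1$ for all $\lambda$, and Lemma 2 applies. ∎

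*Note.* Here is a numerical instance of the reversal. Let
$$\Pi=\tfrac14\delta_0+\tfrac34\delta_{0.52},\qquad\Pi'=\tfrac14\delta_{0.48}+\tfrac34\delta_{0.52}.$$
The rule which continues forever after an initial success, and otherwise stops, gives $\nu_{100}(\Pi)>0.5167$. By Lemma 1 the rule $\tau_{1/2}$ is optimal for $\Pi'$. Its weight function is
$$1+H\Big\{a\theta-\tfrac12+\tfrac12\sqrt{1-4a^2\theta(1-\theta)}\Big\},$$
which gives $\nu_{500}(\Pi')<0.5163$. So raising the bad value from $0$ to $0.48$ lowers the index, even when the discount factor is also raised from $0.99$ to $0.998$.

## 3. Sampling processes from exponential families

We return to a general family. For $\theta<\lambda$, Lorden's $L$-number is
$$J(\theta,\lambda)=\exp\Big\{-\sum_{t\ge1}\frac{1-\Delta_t(\theta,\lambda)}t\Big\}.$$
The series converges, by (11) below. From Lemma 1,
$$\log\frac{K_H(\theta,\lambda)}{HJ(\theta,\lambda)}=\sum_{t\ge1}\frac{(1-a^t)(1-\Delta_t)}t\ge0,\qquad 0<J\le\Delta_1.\tag{8}$$
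The last inequality follows on letting $H\to\infty$ in $HJ\le1+(H-1)\Delta_1$.

For nonempty $\Lambda\subset\Theta$ put
$$M_\Lambda=\sup_{\lambda\in\Lambda,\ \theta<\lambda}\frac{\sigma(\lambda)J(\theta,\lambda)}{\lambda-\theta},\qquad M^=_\Lambda=\sup_{\lambda\in\Lambda,\ \theta<\lambda}\frac{\sigma(\lambda)J(\theta,\lambda)}{\lambda-\theta}\cdot\frac{\theta-\ell}{\lambda-\ell},\tag{9}$$
where the last factor is read as $1$ if $\ell=-\infty$. Define $\Psi_\Lambda$ and $\Psi^=_\Lambda$ as in (2), with the additional restriction $\nu_H(\Pi)\in\Lambda$.

**THEOREM 3.** *For every nonempty compact $\Lambda\subset\Theta$, the constants in (9) are finite and positive, and*
$$\lim_{H\to\infty}\frac{\Psi_\Lambda(H)}{H^2}=\frac8{27}M_\Lambda^2,\qquad\lim_{H\to\infty}\frac{\Psi^=_\Lambda(H)}{H^2}=\frac8{27}(M^=_\Lambda)^2.$$
*The first limit is unchanged if $\preceq$ is replaced by the usual stochastic order.*

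The proof takes four lemmas. Write $\gamma=\sqrt{8/27}$, and fix a compact interval $I\subset\Theta$ containing $\Lambda$ in its interior. The constants $C_1$ and $C_2$, and those implied by $O(\cdot)$, depend only on the family and $I$. Pinsker's inequality gives
$$\Delta_t(\theta,\theta')\le C_1|\theta-\theta'|\sqrt t,\qquad\theta,\theta'\in I.\tag{10}$$
The probabilities $P_\theta(S_t>ct)$ are nondecreasing in $\theta$. Hence, if $\theta_1<\theta_2$ lie in $I$ and $c$ is their midpoint, Chebyshev's inequality gives
$$P_\theta(S_t>ct)+P_{\theta'}(S_t\le ct)\le\frac{C_1}{t(\theta_2-\theta_1)^2}\qquad(\theta\le\theta_1,\ \theta'\ge\theta_2).\tag{11}$$
The right side also bounds $1-\Delta_t(\theta,\theta')$. Moreover, for $\theta<\theta'$ we have $\Delta_t=\sup_c\{P_{\theta'}(S_t>ct)-P_\theta(S_t>ct)\}$. So $\Delta_t$ and $J$ do not decrease when their arguments move apart. The constants in (9) are finite and positive by (8) and (10).

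Let $W_c$ be the weight function of $\tau_c$. By (3),
$$\log W_c(\theta)=\sum_{t\ge1}\frac{a^t}tP_\theta(S_t>ct),\tag{12}$$
so $W_c$ is nondecreasing.

**LEMMA 4.** *Let $r=-\log a$ and $A(\mu)=\operatorname{arsinh}(\mu/\sqrt{2r})$. The following estimates hold uniformly for $H>1$ and $\theta,\theta',c,\lambda\in I$.*

(i) *If $x=|\theta-\theta'|$, then $K_H(\theta,\theta')\le1+C_2(\sqrt H\,x+Hx^2)$.*

(ii) $\log W_c(\theta)=\tfrac12\log H+A\big((\theta-c)/\sigma(\theta)\big)+O(1)$.

(iii) *If $\theta,\theta',c,\lambda$ lie in an interval of length $d\le1$, then*
$$\log\frac{W_c(\theta')}{W_c(\theta)}=A\Big(\frac{\theta'-c}{\sigma(\lambda)}\Big)-A\Big(\frac{\theta-c}{\sigma(\lambda)}\Big)+O(\sqrt d).$$

PROOF. Put $z=C_1x\sqrt H$. Use (4), (10) and $a\le e^{-1/H}$, and compare the resulting sum of decreasing terms with an integral. This gives
$$\log K_H\le\int_0^\infty e^{-s}\min(1,z\sqrt s)\,\frac{ds}s.$$
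The integral is at most $\sqrt\pi z$, and for $z\ge1$ it is at most $3+2\log z$. Part (i) follows.

Differentiation with respect to $\mu$ shows that
$$\int_0^\infty e^{-rt}\{\Phi(\mu\sqrt t)-\tfrac12\}\frac{dt}t=A(\mu).$$
The integrand has constant sign and decreasing absolute value, and its integral over $(0,1)$ is at most $|\mu|$ in absolute value. The corresponding sum over $t\ge1$ therefore differs from $A(\mu)$ by at most $|\mu|$.

Take $\mu=(\theta-c)/\sigma(\theta)$ and put $e_t(\theta)=P_\theta(S_t>ct)-\Phi(\mu\sqrt t)$. By (12),
$$\log W_c(\theta)=\tfrac12\log H+A(\mu)+O(|\mu|)+\sum_{t\ge1}\frac{a^t}te_t(\theta).$$
The Berry–Esseen theorem gives $e_t=O(t^{-1/2})$, which proves (ii).

In (iii), (10) also gives $e_t(\theta')-e_t(\theta)=O(d\sqrt t)$, and
$$\sum_{t\ge1}t^{-1}\min(t^{-1/2},d\sqrt t)=O(\sqrt d).$$
Finally, $|A(s\mu)-A(\mu)|\le|\log s|$ for $s>0$. Thus replacing $\sigma(\theta)$ and $\sigma(\theta')$ by $\sigma(\lambda)$ introduces an error $O(d)$. ∎

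We now construct the examples which give the lower bound.

**LEMMA 5.** *Let $0<C<\gamma^2M_\Lambda^2$. For all large $H$ there are two-point priors $\Pi,\Pi'$, with $\Pi'$ stochastically larger than $\Pi$, such that $\nu_H(\Pi)\in\Lambda$ and*
$$\nu_{CH^2}(\Pi')<\nu_H(\Pi).$$
*If $0<C<\gamma^2(M^=_\Lambda)^2$, we may instead take $\Pi'$ to be a three-point mean-preserving spread of $\Pi$.*

PROOF. Choose $\lambda\in\Lambda$ and $p<\lambda$ in $\Theta$ such that, with $\sigma=\sigma(\lambda)$,
$$\sqrt C<\frac{\gamma\,w_0\,\sigma J(p,\lambda)}{\lambda-p}.\tag{13}$$
Here $w_0=1$ for the first assertion. For the second, $w_0=(p-p_0)/(\lambda-p_0)$, where $p_0\in\Theta$ is less than $p$ and sufficiently near $\ell$. Put
$$H'=CH^2,\qquad d=\sigma\sqrt{8/(3H')},\qquad p_1=\lambda-d,\qquad q=\lambda+H^{-2}.$$
Define $z>0$ by $z(q-\lambda)K_H(p,q)=\lambda-p$, and let
$$\Pi=\frac{\delta_p+z\delta_q}{1+z}.$$
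By the definition of $K_H$ we have $\nu_H(\Pi)=\lambda$.

For the first assertion, form $\Pi'$ by moving the atom at $p$ up to $p_1$. For the second, split that atom between $p_0$ and $p_1$ so as to preserve the mean. In both cases at least a fraction $w_0$ of it goes to $p_1$. For every weight function $W$ at horizon $H'$, it follows that
$$(1+z)\int(\theta-\lambda)W\,d\Pi'\le W(p_1)\Big\{-w_0d+(\lambda-p)\frac{K_{H'}(p_1,q)}{K_H(p,q)}\Big\}.\tag{14}$$

By (8), $K_H(p,q)\ge HJ(p,q)\ge HJ(p,\lambda)$. Now use Lemma 1, Lemma 4(iii) at horizon $H'$, and the concavity of $A$ on $[0,\infty)$. They give
$$\log K_{H'}(p_1,q)\le2A\Big(\frac{q-p_1}{2\sigma}\Big)+o(1)=2\operatorname{arsinh}(1/\sqrt3)+o(1)=\log3+o(1).$$
Thus $H$ times the expression in braces in (14) has upper limit at most
$$-\frac{3\gamma w_0\sigma}{\sqrt C}+\frac{3(\lambda-p)}{J(p,\lambda)},$$
which is negative by (13). Since $1\le W\le H'$, we obtain $\nu_{H'}(\Pi')<\lambda$ for all large $H$. ∎

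The upper bound needs a single rule which does as well against every nearby bad value as the best rule does against $p_1$. It must also reject distant bad values at negligible cost.

**LEMMA 6.** *Given $\varepsilon>0$, the following holds for every sufficiently small $x_1>0$ and every $\zeta>0$. For all large $H'$ and every $\lambda\in\Lambda$ there is a nondecreasing $H'$-profile $\rho_1$ at $\lambda$ with*
$$x\rho_1(\lambda-x)\le\frac{(1+\varepsilon)\gamma\sigma(\lambda)}{\sqrt{H'}}\quad(0\le x\le x_1),\qquad\rho_1(\lambda-x_1)\le\frac\zeta{\sqrt{H'}}.$$

PROOF. In this proof $a$, $r$, $A$ and $W_c$ refer to the horizon $H'$, and $\sigma=\sigma(\lambda)$. All estimates are uniform in $\lambda\in\Lambda$.

Take $c=\lambda-\sigma\sqrt{2r/3}$, so that $\exp A((\lambda-c)/\sigma)=\sqrt3$. For $x\ge0$ put $v=A((\lambda-x-c)/\sigma)$. Then $x=\sigma\sqrt{2r}\,(3^{-1/2}-\sinh v)$, and
$$\frac{xe^v}{\sqrt3}=\sigma\sqrt{\frac{2r}3}\Big\{\frac23-\frac12\big(e^v-3^{-1/2}\big)^2\Big\}\le\gamma\sigma\sqrt r.$$
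Since $rH'\to1$, Lemma 4(iii) shows that, for small $x_1$ and large $H'$,
$$x\,\frac{W_c(\lambda-x)}{W_c(\lambda)}\le\frac{(1+\varepsilon/2)\gamma\sigma}{\sqrt{H'}},\qquad0\le x\le x_1.\tag{15}$$
Lemma 4(ii) gives a constant $c_0>0$ with $c_0\sqrt{H'}\le W_c(\lambda)\le\sqrt{H'}/c_0$.

We modify the rule as follows. Take $m$ observations, and stop unless $S_m>m(\lambda-x_1/2)$. If this test is passed, run $\tau_c$ afresh $N$ times in succession, and then stop. Let $\pi(\theta)$ be the probability of passing. Because $E_\theta a^{\tau_c}=1-W_c(\theta)/H'$, the new weight function is
$$W(\theta)=\sum_{t<m}a^t+a^m\pi(\theta)H'\big\{1-(1-W_c(\theta)/H')^N\big\}.$$
It is nondecreasing, and it is at most $m+N\pi(\theta)W_c(\theta)$. For fixed $m$ and $N$ we also have $W(\lambda)\ge(1-o(1))N\pi(\lambda)W_c(\lambda)$ as $H'\to\infty$. Its profile therefore satisfies
$$\rho_1(\theta)\le\frac{1+o(1)}{\pi(\lambda)}\Big\{\pi(\theta)\frac{W_c(\theta)}{W_c(\lambda)}+\frac m{Nc_0\sqrt{H'}}\Big\}.$$
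By (11) we can choose $m$ so that $\pi(\lambda)\ge\frac12$ and $\pi(\lambda-x_1)$ is as small as we wish. We then choose $N$ so that $m/N$ is as small as we wish. Both assertions follow from (15), since $\pi(\theta)\le\pi(\lambda)$ for $\theta\le\lambda$. ∎

**LEMMA 7.** *If $C>\gamma^2M_\Lambda^2$, then for all large $H$ the horizon $CH^2$ covers $H$ at every $\lambda\in\Lambda$. If $C>\gamma^2(M^=_\Lambda)^2$, it does so for equal means.*

PROOF. We prove the two assertions together. For the first put $M=M_\Lambda$ and $w(x)=1$. For the second put $M=M_\Lambda^=$ and $w(x)=1-x/(\lambda-\ell)$. Let
$$H'=CH^2,\qquad b=\frac{\sigma(\lambda)}{MH},\qquad B=\frac{\max_\Lambda\sigma}M,$$
so that $b\le B/H$. Below, $x\ge0$, and $\lambda\pm x$ is understood to lie in $\Theta$. No constant, and no threshold for $H$, will depend on $\lambda$ or on the given $H$-profile.

*Step 1: three $H'$-profiles.* Choose $\varepsilon\in(0,\frac12)$ with $(1+\varepsilon)\gamma/\sqrt C\le(1-\varepsilon)^4/M$. Choose $x_1\le1$ small enough for Lemma 6, and such that $w\ge1-\varepsilon$ on $[0,x_1]$ for all $\lambda\in\Lambda$. With $\zeta=\varepsilon\sqrt C/3$, that lemma gives a nondecreasing profile satisfying
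$$x\rho_1(\lambda-x)\le(1-\varepsilon)^4b\quad(x\le x_1),\qquad\rho_1(\lambda-x)\le\frac\varepsilon{3H}\quad(x\ge x_1).\tag{16}$$

Next fix $\theta_*\in\Theta$. The indicators of $\{X_t>\theta_*\}$ are Bernoulli variables whose success probability $p(\theta)$ has a continuous positive derivative. Hence $|p(\lambda\pm x)-p(\lambda)|$ is at least a positive constant times $\min(1,x)$. Apply Lemma 3 to these indicators at the level $p(\lambda)$, noting that $h'\ge(H'-1)/\sqrt{H'}$. For some $\beta>0$ and all large $H$ we obtain a profile with
$$\rho_2(\lambda+x)\ge1+\beta H\min(1,x),\qquad\rho_2(\lambda-x)\le\frac1{1+\beta H\min(1,x)}.\tag{17}$$

Choose positive constants $\eta$ and then $\kappa$ such that
$$\eta\le\min\Big\{\frac12,\ \frac{\beta\varepsilon x_1}3,\ \frac{\beta\varepsilon(1-\varepsilon)^3\min_\Lambda\sigma}M\Big\},\qquad\kappa\le\min\Big\{\frac1{2B},\ \frac{\eta\beta}{1+2\beta B}\Big\}.\tag{18}$$
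By Lemma 4(i) there is $x_0\in(0,1]$, with $\lambda\pm x_0\in I$ for all $\lambda\in\Lambda$, such that for large $H$
$$K_H(\lambda\pm x,\lambda)\le1+\kappa Hx/2,\qquad x\le x_0.\tag{19}$$

Finally, let $\rho_3$ be the $H'$-profile of $\tau_c$ with $c=\lambda+x_0/4$. It is nondecreasing. By (11) and (12), $\log\rho_3(\lambda+x)\ge\log H'-O(x_0^{-2})$ for $x\ge x_0/2$. So for some $c_3>0$ and all large $H$,
$$\rho_3(\lambda+x)\ge1+c_3H^2,\qquad x\ge x_0/2.\tag{20}$$

*Step 2: the choice of $\rho'$ and $\varphi$.* Let $\rho=W/W(\lambda)$ be any $H$-profile, and put $R=H/W(\lambda)$. Then $1\le R\le H$ and $R/H\le\rho\le R$. Set
$$\xi=\frac{\varepsilon R}H,\qquad\eta_3=\frac{2R}{c_3H^2}.$$
Thus $\varepsilon/H\le\xi\le\varepsilon$ and $\xi\le\varepsilon\rho$. For large $H$ we also have $\eta_3\le\xi/3$. Define the $H'$-profile
$$\rho'=(1-\eta-\eta_3)\rho_1+\eta\rho_2+\eta_3\rho_3.$$
Define $\varphi(\lambda+x)=\chi(x)$ and $\varphi(\lambda-x)=-\psi(x)$, where
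$$\chi(x)=x+\kappa H\int_0^x\min(1,s)\,ds+2R(x-x_0/2)^+,$$
$$\psi(x)=\xi x+\min\Big\{\frac{(1-\xi)x}{1+\kappa Hx},\ (1-\varepsilon)^2b\,w(x)\Big\}.$$
The function $\chi$ is convex and $\psi$ is concave. Both vanish at $0$ and have derivative $1$ there. Hence $\varphi$ is convex, and it is nondecreasing when $w\equiv1$. It remains to check (5).

*Step 3: both inequalities to the right of $\lambda$.* For $x\le x_0$, (19) gives
$$x\rho(\lambda+x)\le x+\kappa Hx^2/2\le\chi(x).$$
For $x\ge x_0$,
$$x\rho(\lambda+x)\le Rx\le2R(x-x_0/2)\le\chi(x).$$
All three profiles are at least $1$ to the right of $\lambda$, and $\kappa\le\eta\beta$. By (17) and (20),
$$\chi(x)\le x\big[1+\kappa H\min(1,x)+2R\,\mathbf 1\{x>x_0/2\}\big]\le x\rho'(\lambda+x).$$

*Step 4: $x\rho(\lambda-x)\ge\psi(x)$.* First let $x\le x_0$, and put $u=\kappa Hx$. By (19), $1\le(1+u/2)\rho(\lambda-x)$. Also $\xi u\le(u/2)\rho(\lambda-x)$. Adding these inequalities gives
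$$\rho(\lambda-x)\ge\frac{1+\xi u}{1+u}=\xi+\frac{1-\xi}{1+u},$$
which suffices.

Now let $x\ge x_0$. By (11), the sum in (8) is at most $C_1x_0^{-2}\sum_t(1-a^t)t^{-2}$, which tends to $0$. For large $H$, uniformly in these $x$, we therefore have
$$x\rho(\lambda-x)\ge\frac x{K_H(\lambda-x,\lambda)}\ge\frac{(1-\varepsilon)x}{HJ(\lambda-x,\lambda)}\ge(1-\varepsilon)b\,w(x).$$
The last step uses the definition of $M$. Multiplying by $1-\varepsilon$ and adding $\varepsilon x\rho(\lambda-x)\ge\xi x$ gives the assertion.

*Step 5: $x\rho'(\lambda-x)\le\psi(x)$.* All three profiles are at most $1$ to the left of $\lambda$. For $x\le x_1$, (16)–(18) give
$$x\rho'(\lambda-x)\le(1-\varepsilon)^4b+\frac\eta{\beta H}+\eta_3x\le(1-\varepsilon)^3b+\xi x.$$
For $x\ge x_1$ they give
$$\rho'(\lambda-x)\le\frac\varepsilon{3H}+\frac\eta{\beta Hx_1}+\eta_3\le\xi.$$
In both cases $x\rho'(\lambda-x)\le\xi x+(1-\varepsilon)^2b\,w(x)$.

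It remains to consider those $x$ for which the first term attains the minimum in $\psi$. For these, $Hx/(1+\kappa Hx)\le B$. Since $\kappa B\le\frac12$, this implies $Hx\le2B$, and so $x\le1$ for large $H$. By (17) and (18),
$$\rho'(\lambda-x)\le1-\eta\{1-\rho_2(\lambda-x)\}\le1-\frac{\eta\beta Hx}{1+2\beta B}\le1-\kappa Hx\le\xi+\frac{1-\xi}{1+\kappa Hx}.$$
This completes the verification of (5). ∎

PROOF OF THEOREM 3. Lemmas 2 and 7 give the upper bounds. Lemma 5 gives the lower bounds, since a pair of priors which is reversed at $H'=CH^2$ is also reversed at every smaller $H'$. The usual stochastic order implies $\preceq$, and the first pair in Lemma 5 is stochastically ordered. This proves the final assertion. ∎

In the following three examples the restriction to compact $\Lambda$ can be removed, giving
$$\frac{\Psi(H)}{H^2}\to\frac8{27}M_\Theta^2,\qquad\frac{\Psi^=(H)}{H^2}\to\frac8{27}(M^=_\Theta)^2.\tag{21}$$
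The lower bounds in (21) follow from Theorem 3 on taking the supremum over $\Lambda$, so only the upper bounds need attention. Since $0<M^=_\Theta\le M_\Theta$, the examples complete the proof of Theorem 1.

**EXAMPLE 1** (Bernoulli reward processes). Let $C$ exceed the relevant limit in (21), and put $H'=CH^2$. If $\lambda(1-\lambda)\le C/5$, the square of the left side of (7) is at least
$$\frac{(CH^2-1)^2}{1+4C^2H^2/5}\sim\frac54H^2.$$
For large $H$, Theorem 2 therefore deals with all these levels at once. The remaining levels lie in a compact subset of $(0,1)$, where Lemma 7 applies. Lemma 2 now gives (21).

By (8), $J(\theta,\lambda)\le\lambda-\theta$, so $M_\Theta\le\sup\sigma=\frac12$. As $\theta\downarrow0$, $1-\Delta_t(\theta,\lambda)$ decreases to $(1-\lambda)^t$, and so $J(\theta,\lambda)\to\lambda$. Taking $\lambda=\frac12$ shows that $M_\Theta=\frac12$. The first limit in (21) is thus $2/27$.

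**EXAMPLE 2** (Exponential reward processes). By a change of scale, covering at $\lambda=1$ implies covering at every $\lambda>0$. Lemma 7 with $\Lambda=\{1\}$ therefore gives (21).

Here $\sigma(\lambda)=\lambda$. For $\theta<\lambda$, the density with mean $\lambda$ is everywhere at least $\theta/\lambda$ times the density with mean $\theta$. Hence $J\le\Delta_1\le1-\theta/\lambda$, and $M_\Theta\le1$. As $\theta\downarrow0$, every $\Delta_t$ increases to $1$, so $J\to1$. Thus $M_\Theta=1$, and the first limit in (21) is $8/27$.

**EXAMPLE 3** (Normal reward processes). By a change of location, covering at $\lambda=0$ implies covering everywhere, which gives (21). Since $\ell=-\infty$, we have $M^=_\Theta=M_\Theta$. If $\lambda-\theta=\sigma y$, then $1-\Delta_t=2\Phi(-y\sqrt t/2)$, and (9) gives the formula in Theorem 1(iii). Numerical summation, which is not part of the proof, places the maximum near $y=1.8$ and the limit near $0.031$.

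## 4. A related conjecture

For geometric discounting, Herschkorn's conjecture would give $\Psi^=(H)=H$ for Bernoulli arms. Theorem 1 shows that this is false for all large $H$. The conjecture remains false if the more variable arm is allowed any horizon which is $o(H^2)$, and by Theorem 2 it becomes true at horizon $H^2$. These results concern the direction of the comparison. The difference between the two indices in the extremal examples of Lemma 5 is itself small.

The same question can be asked of the break-even value for $N$ undiscounted observations. The explanation following Theorem 1 suggests that the horizon required is again asymptotic to a multiple of $N^2$. We have not proved this. The exact formula (4) depends on geometric discounting, and we do not expect the factor $8/27$ to carry over.
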